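# A Short Proof of the Dominating Pair for Balls-and-Bins Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua et al. (2025) proved that the privacy of DP-SGD with Balls-and-Bins sampling is described exactly by a Gaussian mixture and a Gaussian. We give a simpler proof. With one unused coordinate appended to the noise, inserting a record amounts to shifting one noise vector by a unit vector. The formula for a shifted Gaussian density then reduces the theorem to the inequality $\mathbf 1_E\cdot y\le\max\{y,0\}$. The proof is self-contained and needs no simulator, post-processing lemma, joint convexity, or backward induction.

## 1 INTRODUCTION

DP-SGD (Abadi et al., 2016) trains a model by releasing noisy sums of clipped gradients over mini-batches. Its privacy depends on how the batches are drawn. The *Balls-and-Bins* generator $\mathcal B$ sends each record to one of $T$ batches, uniformly and independently of the other records. Its analysis rests on Theorem 3.1 of Chua et al. (2025), which reduces the whole training run to one explicit pair of distributions on $\mathbb R^T$.

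**Adaptive Batch Linear Queries (Chua et al., 2024).** The theorem concerns the following mechanism $\mathsf{ABLQ}_{\mathcal B}$, from whose output the iterates of DP-SGD are computed. The input is a dataset $\boldsymbol x=(x_1,\dots,x_n)$ of records from a nonempty set $\mathcal X$. The mechanism draws batches $S_1,\dots,S_T\subseteq[n]$ from $\mathcal B$. At step $t$, a *query method* $\mathcal A$ reads the earlier answers $g_1,\dots,g_{t-1}$ and chooses a query $\psi_t:\mathcal X\to\mathbb R^d$ with $\|\psi_t(\cdot)\|_2\le1$. The answer is
$$g_t=\sum_{j\in S_t}\psi_t(x_j)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I_d),$$
with fresh noise at each step. The output is $(g_1,\dots,g_T)$.

A proof has to handle three things: the batches of the other records are random, the direction of a record's contribution depends on the past, and so does its length. Earlier proofs bring in general comparison results for this purpose. We ask:

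*Can the theorem be read directly off the Gaussian density?*

**Our Contributions.** We show that it can. We run the mechanism once, without the differing record, and project each noise vector onto that record's contribution, padded to unit length. The projections are independent Gaussians whatever the query method does. Reweighting this run by an explicit function of the projections gives the law of the output with the record. This identity, (2) below, yields the theorem for all parameters and in both directions of adjacency.

**Related Work.** We know of three earlier proofs.

- Chua et al. (2025) fix the batches of the other records and build, step by step, a randomized map that simulates the mechanism from a sample of the pair. They check its output law under each hypothesis, and then apply post-processing and joint convexity. This is the shortest of the three.
- Choquette-Choo et al. (2025, Lemma 3.2) allow correlated noise. They invoke Lemma 4.5 of Choquette-Choo et al. (2024), whose proof combines a monotonicity lemma, an inequality for sums of exponentials, and a backward induction over the steps.
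- Feldman and Shenfeld (2025, Theorem 3.1) allow any base mechanism. After a convexity argument, they chain one-step simulators supplied by a Blackwell-type theorem (Kairouz et al., 2015).

Later accounting results build on these reductions (Feldman and Shenfeld, 2026; Schuchardt and Kalinin, 2026; Ertan and van Dijk, 2026).

Our ingredients are not new. Working with likelihood ratios in the run without the record follows Choquette-Choo et al. (2024). Koskela and Honkela (2021, Theorem F.7) showed that adaptivity does not affect the Gaussian privacy loss when every contribution has norm *exactly* one; see also Agrawal et al. (2026, Appendix B). Padding a vector to unit length is a standard device, for instance in inner product search (Neyshabur and Srebro, 2015). What we add is the observation that together these ideas prove the whole theorem.

## 2 PRELIMINARIES

We use zero-out adjacency. Datasets may contain a null record $\bot$, and $\psi_t(\bot)=0$ for every query. We write $\boldsymbol x\to_z\boldsymbol x'$ if the two datasets agree except at one index $i$, where $x_i\in\mathcal X$ and $x_i'=\bot$. All events and maps are measurable. We write $[y]_+:=\max\{y,0\}$, and $e_t$ for the $t$th standard basis vector.

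**Hockey Stick Divergence & Dominating Pairs.** For $\varepsilon\in\mathbb R$, let
$$D_{e^\varepsilon}(P\,\|\,Q):=\sup_E\ \{P(E)-e^\varepsilon Q(E)\}.$$

**Definition 2.1** (Zhu et al., 2022; Chua et al., 2025). We write $(P,Q)\succcurlyeq(P',Q')$ if $D_{e^\varepsilon}(P\|Q)\ge D_{e^\varepsilon}(P'\|Q')$ for all $\varepsilon\in\mathbb R$. The pair $(P,Q)$ *tightly dominates* a mechanism $\mathcal M$, written $(P,Q)\equiv\mathcal M$, if

- (a) $(P,Q)\succcurlyeq(\mathcal M(\boldsymbol x),\mathcal M(\boldsymbol x'))$ for every query method and every $\boldsymbol x\to_z\boldsymbol x'$, and
- (b) $(\mathcal M(\boldsymbol x),\mathcal M(\boldsymbol x'))\succcurlyeq(P,Q)$ for some query method and some $\boldsymbol x\to_z\boldsymbol x'$.

Here $\mathcal M(\boldsymbol x)$ denotes the output or its law, according to context.

## 3 BALLS-AND-BINS SAMPLER

**Theorem 3.1** (Chua et al., 2025). *For every $\sigma>0$ and $T\ge1$, we have $(P_{\mathcal B},Q_{\mathcal B})\equiv\mathsf{ABLQ}_{\mathcal B}$, where*
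$$P_{\mathcal B}:=\frac1T\sum_{t=1}^T\mathcal N(e_t,\sigma^2I_T),\qquad Q_{\mathcal B}:=\mathcal N(0,\sigma^2I_T).$$

We need one elementary fact. Put $\rho(v):=e^{(v-1/2)/\sigma^2}$.

**Fact 3.2** (Gaussian shift). *Let $u\in\mathbb R^m$ be a unit vector and $Z\sim\mathcal N(0,\sigma^2I_m)$. Then $\langle u,Z\rangle\sim\mathcal N(0,\sigma^2)$, and for every bounded $f$,*
$$\mathbb E\,f(Z+u)=\mathbb E\big[f(Z)\,\rho(\langle u,Z\rangle)\big].$$

Indeed, the densities of $Z+u$ and $Z$ at $z$ have ratio $e^{(\|z\|^2-\|z-u\|^2)/2\sigma^2}=\rho(\langle u,z\rangle)$.

Taking $u=e_t$ and averaging over $t$ shows that $P_{\mathcal B}$ has density $R(v):=\frac1T\sum_t\rho(v_t)$ with respect to $Q_{\mathcal B}$. The supremum defining the divergence is attained at the event $\{R>e^\varepsilon\}$, so
$$D_{e^\varepsilon}(P_{\mathcal B}\,\|\,Q_{\mathcal B})=\mathbb E_{V\sim Q_{\mathcal B}}\,[R(V)-e^\varepsilon]_+ .\tag{1}$$

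*Proof of Theorem 3.1.* Write $\mathcal M=\mathsf{ABLQ}_{\mathcal B}$.

For (b), let $\boldsymbol x$ have exactly one non-null record, let $\boldsymbol x'$ have none, and let every query equal $e_1$ on $\mathcal X$. The first coordinates of the $T$ answers then have joint law $P_{\mathcal B}$ on $\boldsymbol x$ and $Q_{\mathcal B}$ on $\boldsymbol x'$. Restricting to events about these coordinates gives (b).

For (a), fix a query method and datasets $\boldsymbol x\to_z\boldsymbol x'$ that differ at index $i$. Let $\Gamma$ list the batches of the other records. Draw independent $Z_1,\dots,Z_T\sim\mathcal N(0,\sigma^2I_{d+1})$, independently of the batches, and take $\xi_t$ to be the first $d$ coordinates of $Z_t$.

*Without the record.* Since $\bot$ contributes nothing, the output on $\boldsymbol x'$ is a function $G=F(\Gamma,Z_1,\dots,Z_T)$. With $\psi_t$ the $t$th query of this run, put
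$$u_t:=\Big(\psi_t(x_i),\ \sqrt{1-\|\psi_t(x_i)\|^2}\Big)\in\mathbb R^{d+1},\qquad V_t:=\langle u_t,Z_t\rangle .$$
The variables $\Gamma,Z_1,\dots,Z_{t-1}$ determine the unit vector $u_t$ as well as $V_1,\dots,V_{t-1}$. Conditionally on them, $V_t\sim\mathcal N(0,\sigma^2)$. Hence $V:=(V_1,\dots,V_T)\sim Q_{\mathcal B}$.

*With the record.* Suppose that $x_i$ lands in batch $t$. The runs on $\boldsymbol x$ and $\boldsymbol x'$ agree before step $t$. The record then adds $\psi_t(x_i)$ to the $t$th answer and is never used again. Adding $u_t$ to $Z_t$ has the same effect, so the output on $\boldsymbol x$ is
$$F(\Gamma,Z_1,\dots,Z_t+u_t,\dots,Z_T).$$
Fixing $\Gamma$ and all $Z_s$ with $s\ne t$ fixes $u_t$. By Fact 3.2 applied to $Z_t$, this output therefore lies in an event $E$ with probability $\mathbb E[\mathbf 1_E(G)\,\rho(V_t)]$. The batch of $x_i$ is uniform and independent of $(\Gamma,Z_1,\dots,Z_T)$, so averaging over $t$ gives
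$$\Pr[\mathcal M(\boldsymbol x)\in E]=\mathbb E\big[\mathbf 1_E(G)\,R(V)\big].\tag{2}$$

Thus, for every event $E$ and every $\varepsilon\in\mathbb R$,
$$\Pr[\mathcal M(\boldsymbol x)\in E]-e^\varepsilon\Pr[\mathcal M(\boldsymbol x')\in E]=\mathbb E\big[\mathbf 1_E(G)\,(R(V)-e^\varepsilon)\big]\le\mathbb E\,[R(V)-e^\varepsilon]_+ .$$
By (1), the right side equals $D_{e^\varepsilon}(P_{\mathcal B}\|Q_{\mathcal B})$. ∎

The proof holds for every $n,d\ge1$. It also covers a randomized query method, whose coins can be included in $\Gamma$.

**The privacy loss curve.** Let $\delta_{\mathcal B}(\varepsilon)$ be the supremum of $D_{e^\varepsilon}$ between the output laws, over all query methods and adjacent datasets taken in either order. The reverse order is usually obtained from a lemma of Zhu et al. (2022). Here it follows from the same identity.

**Corollary 3.3.** *For every $\varepsilon\ge0$, with $V\sim Q_{\mathcal B}$,*
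$$\delta_{\mathcal B}(\varepsilon)=\max\big\{\mathbb E\,[R(V)-e^\varepsilon]_+,\ \mathbb E\,[1-e^\varepsilon R(V)]_+\big\}.$$

*Proof.* Theorem 3.1 gives the first term. By (2),
$$\Pr[\mathcal M(\boldsymbol x')\in E]-e^\varepsilon\Pr[\mathcal M(\boldsymbol x)\in E]=\mathbb E\big[\mathbf 1_E(G)(1-e^\varepsilon R(V))\big],$$
which is at most the second term. The example for (b) attains this bound at the event that the vector $v$ of first coordinates satisfies $e^\varepsilon R(v)<1$. ∎

## 4 OTHER BATCH GENERATORS

The argument extends to records that are used several times. The next statement also follows from Choquette-Choo et al. (2024, Lemma 4.5), and it plays no part in Theorem 3.1.

**Proposition 4.1.** *Let a generator $\mathcal G$ give each record an independent participation vector $b\in\{0,1\}^T$ with law $\pi$. Then $(P_\pi,Q_{\mathcal B})\equiv\mathsf{ABLQ}_{\mathcal G}$, where $P_\pi:=\sum_b\pi(b)\,\mathcal N(b,\sigma^2I_T)$.*

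*Proof.* The example for (b) now yields $(P_\pi,Q_{\mathcal B})$, and the run without the record is analyzed as before. Fix $\Gamma$ and the participation vector $b$ of $x_i$. Regard $u_t$ as a function of the first $t-1$ noise vectors, and define
$$Z_t':=Z_t+b_t\,u_t(Z_1',\dots,Z_{t-1}').$$
Comparing the runs step by step shows that the output on $\boldsymbol x$ is $F(\Gamma,Z')$. Given its predecessors, $Z_t'$ has law $\mathcal N(b_tu_t,\sigma^2I_{d+1})$. So the law of $Z'$ has density $\prod_t\rho(\langle u_t(z_1,\dots,z_{t-1}),z_t\rangle)^{b_t}$ with respect to that of $Z$.

Averaging over $\Gamma$ and $b$ gives (2) with $R(v)=\sum_b\pi(b)\prod_t\rho(v_t)^{b_t}$. This is the density of $P_\pi$ with respect to $Q_{\mathcal B}$, so the proof ends as before. ∎

This covers Poisson subsampling, $k$-out-of-$T$ allocation, and several epochs of Balls-and-Bins.

## 5 DISCUSSION

The original proof is already brief, so the main saving is in what must be constructed and checked. That proof defines a second adaptive process, identifies its law under two hypotheses, and invokes two general properties of the divergence. Its simulator draws from $\mathcal N(va,\sigma^2(I_d-aa^\top))$ with $a=\psi_t(x_i)$, which in our notation is the law of $\xi_t$ given the past and $V_t=v$. Identity (2) shows that this conditional law need never be computed or sampled. Joint convexity is unnecessary because $\Gamma$ stays inside the expectation.

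The extra coordinate is what shortens the likelihood ratio approach. Without it, $V_t$ would have conditional variance $\sigma^2\|\psi_t(x_i)\|^2$, which depends on the past, and one would have to compare the run with the worst case one step at a time. With it, $V$ has exactly the law $Q_{\mathcal B}$.

Our argument is specific to independent Gaussian noise, so it does not replace the more general results of Feldman and Shenfeld (2025) or Choquette-Choo et al. (2025). It also does not apply to shuffling. There the batch of $x_i$ is determined by $\Gamma$, and the averaging that leads to (2) fails.
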